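# On the limits of the bipartite Harer–Zagier formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work measures the cost of extending the bipartite Harer–Zagier formula to surfaces glued from $k$ polygons with $M$ sides and any number of other polygons of arbitrary sizes. We consider formulas that apply one linear operator for each of the latter polygons, in any order, and call *width* the dimension of the space on which these operators act. For the generating function of all such surfaces, connected or not, the smallest width is $\exp((\pi+o(1))\sqrt{kM/3})$ when $M\ge2$ is fixed, and is of order $M^{2k-1}$ when $k$ is fixed. For fixed $M\ge 2$ we also show that counting the connected surfaces by genus is #P-hard. Under the counting exponential time hypothesis, the exponent $1/2$ in the running time $2^{O((kM)^{1/2})}$ for this problem is optimal.

## 1. Introduction

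Harer and Zagier [11] counted by genus the surfaces obtained from one polygon by gluing its sides in pairs. Dubach and Mai [7] recently used powers of Ginibre eigenvalues to derive a bipartite version, in which every side of a black $kM$-gon is glued to a side of one of $k$ white $M$-gons. Write $n=kM$ and $F_m^+(N)=N(N+1)\cdots(N+m-1)$, and let $S$ be the shift $f(N)\mapsto f(N-1)$.

**Theorem 1.1** (Bipartite formula [7]). *If a gluing with $v$ vertices has weight $N^v$, the total weight of these gluings is $\frac1{n+1}(1-S^M)^kF^+_{n+1}(N)$.*

The case $M=2$ is the original formula. Since this is an exact identity, the way to improve it is to enlarge its range. We therefore keep the white polygons and cut the black one into polygons of sizes $\lambda=(\lambda_1,\dots,\lambda_\ell)$, with sum $n$. The total weight becomes
$$T_{k,M}(\lambda)=\mathbb E\Big[\prod_{i}\operatorname{tr}(G^{\lambda_i})\;\overline{\operatorname{tr}(G^M)^k}\Big],$$
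where $G$ is an unscaled $N\times N$ complex Ginibre matrix. For $k=1$, the work of Zagier [19] and Stanley [16] gives
$$T_{1,n}(\lambda)=\frac1{n+1}\prod_i(1-S^{\lambda_i})\,F^+_{n+1}(N).\tag{1}$$
After exchanging colours, Theorem 1.1 is the case $\lambda=(M^k)$ of (1). In (1), each polygon contributes one operator on a space of polynomials of dimension $n+2$. We ask whether a formula of this kind exists for other values of $k$.

**Definition 1.2.** Let $\tau$ be a function on the partitions of $n$, with values in $\mathbb Q[N]$. A *formula of width $R$* for $\tau$ is an identity
$$\tau(\lambda)=u\,A(0,\lambda_1)\,A(\lambda_1,\lambda_2)\cdots A(\lambda_1+\dots+\lambda_{\ell-1},\lambda_\ell)\,v,$$
valid for every partition $\lambda$ of $n$ and every ordering of its parts. Here $u$ is a row vector, $v$ is a column vector, and the $A(a,m)$ are $R\times R$ matrices. Their entries may be taken in any field containing $\mathbb Q(N)$.

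Diagonal matrices give all formulas of the form $\sum_{j=1}^Rc_j\prod_i\phi_j(\lambda_i)$. Let $R(k,M)$ be the smallest width of a formula for $T_{k,M}$, and let $P(a)$ be the number of partitions of $a$. Our main result is unconditional.

**Theorem 1.3** (Optimal width).

1. *We have $R(k,1)=1$ and $R(k,2)=P(k)$. For $M\ge2$ we have $R(1,M)=\lfloor M/2\rfloor$.*
2. *For fixed $M\ge2$, $\log R(k,M)\sim\pi\sqrt{kM/3}$ as $k\to\infty$.*
3. *For fixed $k\ge 1$, $R(k,M)=\Theta(M^{2k-1})$ as $M\to\infty$.*

The upper bounds come from the character expansion, so in both regimes no formula of this kind is substantially better than that expansion. Item 3 shows that, for $k$ white polygons, a multiple sum needs at least $2k-1$ indices if each index takes $O(n)$ values and the summand is multiplicative over the black polygons.

With several polygons of each colour, the surface may be disconnected. Let $C_{k,M}(\lambda)$ be the total weight of the connected gluings, and let $\epsilon_g(\lambda;M)$ be the number of connected gluings of genus $g$. For these numbers we also prove a bound that applies to every algorithm. The counting exponential time hypothesis (#ETH) asserts that, for some $c>0$, the satisfying assignments of a 3-CNF formula in $m$ variables cannot be counted in deterministic time $O(2^{cm})$.

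**Theorem 1.4** (Connected surfaces). *Fix $M\ge2$.*

1. *Let $k=p\lfloor p/M\rfloor$, with $p$ a prime tending to infinity. Every formula for $C_{k,M}$ has width at least $2^{(1-o(1))\sqrt n/(2M)}$.*
2. *Computing $\epsilon_g(\lambda;M)$, with $g$ and $\lambda$ given in unary, is #P-hard under Turing reductions. It can be done in time $2^{O(\sqrt n)}$. Under #ETH, it cannot be done in time $2^{O(n^{1/2-\delta})}$ for any $\delta>0$.*

*These lower bounds hold even when every $\lambda_i$ is a multiple of $M$.*

The last restriction describes the moments that depend only on the $M$-th powers of the eigenvalues, which is where the block decomposition used in [7] applies.

Exact formulas with several polygons are known, notably for $M=2$. Goulden and Slofstra [10] treat two polygons, and Dubrovin and Yang [8] treat any number. To our knowledge, no lower bound on the size of such formulas was known. The link between width and the rank of Hankel matrices is classical [9, 14], and the work here lies in estimating these ranks. The covariance in Lemma 4.1 is a count of planar maps of the type found in [5, 18], and the Gaussian limit in Lemma 4.2 is an instance of the annular expansion of [13].

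On the algorithmic side, packing problems have been used to show that individual characters of the symmetric group are hard to compute; see [12] and its references. This does not directly cover sums of characters such as ours. Tight bounds for packing in terms of the number of bins are proved in [4], whereas we need a bound in terms of the total size. Our encoding borrows Behrend's use of squared norms [2] and the standard method of routing one coordinate at a time.

The paper is organized as follows.

- Section 2 recalls the genus expansion and reduces width to a rank.
- Section 3 settles the cases $M=1$, $M=2$ and $k=1$.
- Section 4 proves the two asymptotic statements of Theorem 1.3.
- Section 5 proves Theorem 1.4.
- Section 6 returns to the original Harer–Zagier setting.

### 1.1. Notations

Polygons and their sides are labelled. The sum and the number of parts of $\lambda$ are $|\lambda|$ and $\ell(\lambda)$. For a set $B$ of indices, $\lambda_B$ is the corresponding subsequence. We write $\Lambda_a$ for the symmetric functions of degree $a$, and $p_\lambda$, $s_\nu$, $\chi^\nu$ for power sums, Schur functions and irreducible characters; see [15, Chapter 7]. Finally, $P_k(a)$ is the number of partitions of $a$ whose Durfee square has side at most $k$.

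## 2. Preliminaries: genus expansion and Hankel ranks

### 2.1. Genus expansion

Fix $M$, and let $\sigma$ be a permutation with cycle lengths $\lambda$. Set
$$t(\lambda)=\sum_\rho N^{\operatorname{cyc}(\sigma\rho)},$$
where $\rho$ ranges over the permutations all of whose cycles have length $M$. Let $c(\lambda)$ be the same sum, restricted to those $\rho$ for which $\langle\sigma,\rho\rangle$ is transitive. Both sums vanish unless $M$ divides $|\lambda|$.

A gluing transports the white polygons to such a permutation $\rho$ of the black sides. Its vertices are the cycles of $\sigma\rho$, and each $\rho$ arises from $k!M^k$ gluings. Hence $T_{k,M}=k!M^k\,t$ and $C_{k,M}=k!M^k\,c$ on partitions of $kM$.

Decomposition into components and Möbius inversion give
$$t(\lambda)=\sum_\pi\prod_{B\in\pi}c(\lambda_B),\qquad c(\lambda)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}t(\lambda_B),\tag{2}$$
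where $\pi$ ranges over the set partitions of the indices of $\lambda$. By Euler's formula, a connected gluing of genus $g$ has
$$v=(1-1/M)|\lambda|+2-\ell(\lambda)-2g\tag{3}$$
vertices.

Define a linear functional on symmetric functions by $\mathcal L(p_\lambda)=t(\lambda)$ and $\mathcal L(1)=1$. By (2), its cumulants are the $c(\lambda)$. The expansion $N^{\operatorname{cyc}(\cdot)}=\sum_\nu s_\nu(1^N)\chi^\nu$ and the hook-content formula give the standard identity
$$\mathcal L(s_\nu)=\frac{\chi^\nu(M^k)}{k!M^k}\prod_{(i,j)\in\nu}(N+j-i),\qquad \nu\vdash kM.\tag{4}$$

### 2.2. Hankel ranks

For a function $\tau$ on the partitions of $n$, let $H_a(\tau)$ be the matrix with entries $\tau(\alpha\cup\beta)$, where $\alpha\vdash a$ and $\beta\vdash n-a$. Ranks are taken over $\mathbb Q(N)$. Specializing $N$ can only lower them, and so can rescaling rows and columns and letting $N\to\infty$.

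**Lemma 2.1.** *The smallest width of a formula for a nonzero $\tau$ is $\max_a\operatorname{rank}H_a(\tau)$.*

*Proof.* Given a formula of width $R$, list the parts of $\alpha$ before those of $\beta$. This writes $H_a(\tau)$ as a product of two matrices with inner dimension $R$.

Conversely, view $\tau$ as a functional on $\Lambda_n$. Let $V_a$ be the quotient of $\Lambda_a$ by $\{f:\tau(f\Lambda_{n-a})=0\}$, which has dimension $\operatorname{rank}H_a(\tau)$. Multiplication by $p_m$ induces a map $V_a\to V_{a+m}$. The matrices of these maps, padded with zeros, form a formula that starts at $1\in V_0$ and ends with $\tau$ on $V_n$. ∎

**Lemma 2.2.** *We have $R(k,M)\le P_k(\lfloor n/2\rfloor)$. In particular $R(k,M)\le P(\lfloor n/2\rfloor)$, and $R(k,M)=O(M^{2k-1})$ for fixed $k$.*

*Proof.* A border strip contains at most one diagonal box. By the Murnaghan–Nakayama rule, $\chi^\nu(M^k)=0$ if the Durfee square of $\nu$ has side greater than $k$. The corresponding Schur functions span an ideal, and $\mathcal L$ vanishes on its part of degree $n$ by (4). Thus $\operatorname{rank}H_a(t)\le P_k(a)$, and by symmetry also $\operatorname{rank}H_a(t)\le P_k(n-a)$.

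Lengthening the first row shows that $P_k$ is nondecreasing, which gives the first claim. A partition counted by $P_k(a)$ is determined by at most $2k$ Frobenius coordinates with prescribed sum, so $P_k(a)=O(a^{2k-1})$ for fixed $k$. ∎

The ideal in this proof is the kernel of the specialization $p_m\mapsto\sum_{j\le k}(x_j^m-y_j^m)$, by [3]. So $T_{k,M}$ is also a sum of $P_k(n)$ products, each obtained by evaluating this specialization at a point. For fixed $k$, the order $M^{2k-1}$ is therefore attained by diagonal matrices.

## 3. Optimal width: the first cases

This section proves item 1 of Theorem 1.3.

### 3.1. Case $M=1$

Here $\rho$ is the identity and $t(\lambda)=N^{\ell(\lambda)}$. The width is $1$.

### 3.2. Case $M=2$

By Wick's formula, $t(\lambda)=\mathbb E\prod_i\operatorname{tr}X^{\lambda_i}$ for an unscaled $N\times N$ GUE matrix $X$. Thus $H_k(t)$ is the Gram matrix of the functions $p_\alpha$ of the eigenvalues, for $\alpha\vdash k$. These functions are linearly independent when $N\ge k$. The rank is $P(k)$, which matches Lemma 2.2.

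### 3.3. Case $k=1$

For $\lambda\vdash M$ with $\ell$ parts, the leading term of (1) gives
$$t(\lambda)=c(\lambda)\sim\frac{(M-1)!}{(M+1-\ell)!}\Big(\prod_i\lambda_i\Big)N^{M+1-\ell}\qquad(N\to\infty).\tag{5}$$
Put $a=\lfloor M/2\rfloor$. In $H_a(t)$, choose one row and one column of each length $1,\dots,a$. After rescaling, this submatrix tends to
$$\Big(\frac{(M-i)!}{(M+1-i-j)!}\Big)_{1\le i,j\le a}.$$
Its $j$-th column consists of the values at $M-i$ of a monic polynomial of degree $j-1$. Its determinant is therefore a nonzero Vandermonde determinant. Since $P_1(a)=a$, Lemma 2.2 shows that $R(1,M)=a$.

## 4. Optimal width: the general case

### 4.1. Many white polygons

Fix $M\ge2$. For $M>2$ the matrices $H_a(t)$ are no longer Gram matrices. We shall recover positivity for large $N$ by reflecting the sizes of the polygons modulo $M$.

Set $\omega_a=a\binom{a-1}{\lfloor a/M\rfloor}>0$. Set $\gamma_a=1/(M-1)$ if $M\mid a$, and $\gamma_a=1$ otherwise.

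**Lemma 4.1.** *If $M\mid a+b$, then*
$$\lim_{N\to\infty}N^{-(1-1/M)(a+b)}\,c(a,b)=\frac{M\gamma_a\,\omega_a\omega_b}{a+b}.$$

*Proof.* Take $N$ to be an integer and work with antisymmetric polynomials in $x_1,\dots,x_N$. Let $\Delta=x^{N-1}\wedge\dots\wedge x^0$ be the Vandermonde determinant, and put $D=\exp(\sum_i\partial_i^M/M)$.

In the basis $x^j/j!$, the operator $\partial^M$ lowers the index by $M$. By the Murnaghan–Nakayama rule, (4) therefore says that $\mathcal L(f)$ is the coefficient of $\Delta$ in $D(f\Delta)$. We have $D\Delta=\Delta$, because $\Delta$ is the antisymmetric polynomial of lowest degree. Moreover $Dx_iD^{-1}=J_i$, where $J=x+\partial^{M-1}$. Hence $\mathcal L(f)$ is the coefficient of $\Delta$ in $f(J_1,\dots,J_N)\Delta$.

Write $J^ax^i=\sum_{i'}J^a(i',i)x^{i'}$. Applying $p_b(J)$ and then $p_a(J)$ to $\Delta$ gives
$$c(a,b)=\mathcal L(p_ap_b)-\mathcal L(p_a)\mathcal L(p_b)=\sum_{i<N\le i'}J^a(i,i')\,J^b(i',i).$$
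For large $N$, each difference $i'-i=j$ with $1\le j\le b$ occurs $j$ times, and larger differences contribute nothing. On the indices concerned, $\partial^{M-1}$ multiplies by $(1+o(1))N^{M-1}$.

Put $s=(a+b)/M$. A contributing word in $J^a$ contains $u$ letters $\partial^{M-1}$, where $j=Mu-a$, and the word in $J^b$ then contains $s-u$ of them. The limit is therefore
$$\sum_{u>a/M}(Mu-a)\binom au\binom b{s-u}.$$
This sum telescopes. With $\psi(u)=u(b-s+u)\binom au\binom b{s-u}$, we have $\psi(u+1)=(a-u)(s-u)\binom au\binom b{s-u}$, so the summand equals $(\psi(u)-\psi(u+1))/s$. The sum is thus $\psi(u_0)/s$, where $u_0=\lfloor a/M\rfloor+1$, and
$$\psi(u_0)=\omega_a\cdot b\binom{b-1}{s-u_0}.$$
If $M\nmid a$, then $s-u_0=\lfloor b/M\rfloor$ and the second factor is $\omega_b$. If $M\mid a$, then $s-u_0=b/M-1$ and the second factor is $\omega_b/(M-1)$. ∎

Define an involution of the positive integers by
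$$(Mj+r)^*=Mj+M-r\quad(0<r<M),\qquad (Mj)^*=Mj,$$
and apply it to partitions part by part.

**Lemma 4.2** (Reflection positivity). *For any set $\mathcal A$ of partitions of size at most $n$, the matrix $\big(t(\alpha\cup\beta^*)\big)_{\alpha,\beta\in\mathcal A}$ is nonsingular for all large $N$.*

*Proof.* The set $\{1,\dots,n\}$ is stable under $*$. For $a$ in this set, put
$$\eta_a=\frac{p_a-\mathcal L(p_a)}{\omega_aN^{(1-1/M)a}},\qquad m_a=\frac{a+a^*}2.$$
The $\eta_a$ are centred under $\mathcal L$. By (3), their cumulants of order at least three tend to zero.

If $a\equiv b\pmod M$, then $a+b^*=m_a+m_b$. Otherwise $M\nmid a+b^*$. Lemma 4.1 therefore gives
$$\mathcal L(\eta_a\eta_{b^*})\longrightarrow\Sigma_{ab}:=\mathbf 1_{a\equiv b}\,\frac{M\gamma_a}{m_a+m_b}.$$
On each residue class, $\Sigma$ is a positive multiple of a Cauchy matrix with distinct positive nodes. Hence it is positive definite. It also satisfies $\Sigma_{a^*b^*}=\Sigma_{ab}$.

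We build a Gaussian vector $Z$ from independent pieces. On a residue class equal to its opposite, where $a^*=a$, take a real Gaussian vector with covariance $\Sigma$. For each pair of distinct opposite classes, take a circular complex Gaussian vector with covariance $\Sigma$ on one class and set $Z_{a^*}=\overline{Z_a}$ on the other. Then $\mathbb E[Z_aZ_{b^*}]=\Sigma_{ab}$, and no nonzero polynomial in $Z$ vanishes almost surely. By (2), all moments of $\eta$ converge to those of $Z$.

For a real polynomial $f$ in $\eta_1,\dots,\eta_n$ of degree at most $n$, let $f^*$ be obtained by substituting $\eta_{a^*}$ for $\eta_a$. Then
$$\mathcal L(ff^*)\longrightarrow\mathbb E|f(Z)|^2.$$
The limit is a positive definite quadratic form on a finite-dimensional space. So for large $N$ we have $\mathcal L(ff^*)>0$ for every nonzero $f$ in this space.

For each $a$, either $a^*=a$ or $\mathcal L(p_a)=\mathcal L(p_{a^*})=0$. In both cases the substitution sends $p_a$ to a nonzero multiple of $p_{a^*}$. The matrix in the statement is thus, up to rescaling its columns, the matrix of $(f,g)\mapsto\mathcal L(fg^*)$ on the span of the $p_\alpha$ with $\alpha\in\mathcal A$. Positivity makes it nonsingular. ∎

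**Proposition 4.3.** *For all $k\ge1$ and $M\ge2$, we have $R(k,M)\ge L/n$, where*
$$L=[q^k]\ \prod_{j\ge0}\frac1{(1-q^{2j+1})^{M-1}}\ \prod_{j\ge1}\frac1{1-q^{2j}}.$$

*Proof.* A part $a=Mj+r$ with $0<r<M$ has $a+a^*=M(2j+1)$, and a part $a=Mj$ has $a+a^*=2Mj$. So $L$ counts the partitions $\alpha$ with $|\alpha|+|\alpha^*|=n$. At least $L/n$ of them have the same size $a$. For this family, the matrix of Lemma 4.2 is a submatrix of $H_a(t)$. ∎

*Proof of Theorem 1.3, item 2.* Let $Q(j)$ count the partitions of $j$ into odd parts. The Hardy–Ramanujan asymptotics [1] give $\log P(j)\sim\pi\sqrt{2j/3}$ and $\log Q(j)\sim\pi\sqrt{j/3}$.

Write $k=k_1+\dots+k_M$, with $k_i=k/M+O(1)$ and $k_M$ even. Then $L\ge Q(k_1)\cdots Q(k_{M-1})P(k_M/2)$, so
$$\log L\ge(1-o(1))\,M\pi\sqrt{k/(3M)}=(1-o(1))\,\pi\sqrt{n/3}.$$
Lemma 2.2 gives the matching upper bound $\log P(\lfloor n/2\rfloor)\sim\pi\sqrt{n/3}$. ∎

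### 4.2. Large white polygons

Now fix $k$ and let $M\to\infty$. We first express the leading term of $t$ through derivatives of one polynomial. Put
$$X(z)=\sum_{m\ge1}x_mz^m,\qquad f=[z^M](1+X(z))^{M+1},\qquad \partial_\alpha=\prod_i\frac{\partial}{\partial x_{\alpha_i}}.$$

**Lemma 4.4.** *The rank of $H_a(t)$ is at least the dimension of the span of $\{\partial_\alpha(f^k):\alpha\vdash a\}$.*

*Proof.* A gluing has at most $k$ components. By (3), it has at most $n+k-\ell(\lambda)$ vertices, with equality exactly when it consists of $k$ spheres. Each of these spheres contains one white polygon.

For $\lambda\vdash M$ we have $\partial_\lambda f=(M+1)!/(M+1-\ell(\lambda))!$. Combining (2), (5) and Leibniz's rule, we obtain for $\lambda\vdash n$
$$\lim_{N\to\infty}N^{\ell(\lambda)-n-k}\,t(\lambda)=\frac{\prod_i\lambda_i}{k!\,(M(M+1))^k}\;\partial_\lambda(f^k).$$
After rescaling rows and columns, $H_a(t)$ thus tends to the matrix $(\partial_\beta\partial_\alpha f^k)$. If $x_m$ is given weight $m$, then $\partial_\alpha f^k$ is homogeneous of weight $n-a$. It is therefore determined by its row in this matrix. ∎

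*Proof of Theorem 1.3, item 3.* The upper bound is in Lemma 2.2. For the lower bound, put $a=\lfloor\varepsilon M\rfloor$, where $\varepsilon\in(0,1/2)$ will depend only on $k$. We place the derivatives of $f^k$ in a formal symmetric power, and then show that few of them are lost when the products are multiplied out.

**First step: derivatives of $f$.** For $1\le\ell\le b\le a$, every partition $\alpha\vdash b$ with $\ell$ parts gives the same derivative
$$u_{b,\ell}:=\partial_\alpha f=\frac{(M+1)!}{(M+1-\ell)!}\sum_{j\ge1}\binom{M+1-\ell}{j}[z^{M-b}]X^j .$$
The matrix $\big(\binom{M+1-\ell}j\big)_{1\le \ell,j\le b}$ is invertible. Indeed, a polynomial of degree at most $b$ that vanishes at $0$ and at $b$ other points is zero. So $u_{b,1},\dots,u_{b,b}$ are linearly independent, and their span $U_b$ has a basis
$$\tilde u_{b,j}=[z^{M-b}]X^j+(\text{terms of degree greater than }b\text{ in the }x_m),\qquad1\le j\le b.$$
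Also put $u_{0,0}=\tilde u_{0,0}=f$ and $U_0=\mathbb Qf$.

Let $\mathcal S$ be the subspace of $\operatorname{Sym}^k(U_0\oplus\dots\oplus U_a)$ spanned by the formal products with $b_1+\dots+b_k=a$. Let $\mu:\mathcal S\to\mathbb Q[x]$ be multiplication.

**Second step: many independent formal derivatives.** Leibniz's rule writes $\partial_\alpha f^k=\mu(\theta_\alpha)$, where $\theta_\alpha\in\mathcal S$ is the sum over all ways of distributing the parts of $\alpha$ among the $k$ factors.

Encode $u_{b,\ell}$ in the $j$-th factor by the monomial $s_j^\ell z_j^b$. This identifies $\mathcal S$ with a space of polynomials symmetric in the $k$ pairs $(s_j,z_j)$, and
$$\theta_\alpha=\prod_iy_{\alpha_i},\qquad y_m=\sum_{j=1}^ks_jz_j^m.$$
The polynomials $y_1,\dots,y_{2k}$ are algebraically independent, because their Jacobian is a nonzero multiple of a confluent Vandermonde determinant. Hence the $\theta_\alpha$ with all parts at most $2k$ are linearly independent. Their number equals the number of partitions of $a$ into at most $2k$ parts, which is at least
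$$\frac1{(2k)!}\binom{a+2k-1}{2k-1}\ge\frac{a^{2k-1}}{(2k)!\,(2k-1)!}.\tag{6}$$

**Third step: the kernel of $\mu$ is small.** Order the monomials $\prod_m x_m^{e_m}$ first by $\sum e_m$, then by $\sum m^2e_m$, and then lexicographically. This order is compatible with multiplication. For $b\geq 1$, write $M-b=qj+r$ with $0\le r<j$. By convexity, the least monomial of $\tilde u_{b,j}$ is $x_q^{j-r}x_{q+1}^r$.

Call a basis element $\prod_{i=1}^k\tilde u_{b_i,j_i}$ of $\mathcal S$ *separated* if every $b_i$ is positive and the ratios $(M-b_i)/j_i$ differ pairwise by at least $2$. The corresponding quotients $q_i$ then also differ by at least $2$.

A separated element can be recovered from the least monomial of its image under $\mu$. The smallest index present is some $q_i$, and the exponents of $x_{q_i}$ and $x_{q_i+1}$ determine $(b_i,j_i)$. We remove this factor and repeat. The images of separated elements are therefore linearly independent, so $\dim\ker\mu$ is at most the number of basis elements that are not separated.

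There are $O_k(a^{2k-2})$ basis elements with some $b_i=0$. For any other basis element that is not separated, some pair $i\ne i'$ satisfies
$$\Big|j_{i'}-j_i\,\frac{M-b_{i'}}{M-b_i}\Big|<\frac{2j_ij_{i'}}{M-b_i}\le4\varepsilon a.$$
Once the other indices are fixed, this leaves at most $8\varepsilon a+1$ values for $j_{i'}$. Consequently
$$\dim\ker\mu\le8k^2\varepsilon\,a^{2k-1}+O_k(a^{2k-2}).$$

Choose $\varepsilon$ so that $8k^2\varepsilon$ is less than half the coefficient of $a^{2k-1}$ in (6). The derivatives $\partial_\alpha f^k$ then span a space of dimension $\Omega_k(M^{2k-1})$. Lemmas 4.4 and 2.1 conclude the proof. ∎

## 5. Connected surfaces and arbitrary algorithms

### 5.1. A congruence

Fix $M\ge2$. At $N=1$, the value of $t(\lambda)$ for $|\lambda|=jM$ is
$$w(j)=\frac{(jM)!}{j!\,M^j}=\prod_{i\le jM,\ M\nmid i}i .$$
Let $\mathbf a=(a_1,\dots,a_s)$ and $\mathbf b=(b_1,\dots,b_K)$ be sequences of positive integers with the same sum. Let $\operatorname{Pack}(\mathbf a,\mathbf b)$ be the number of ways to assign the labelled items $a_i$ to the labelled bins so that bin $j$ receives total size exactly $b_j$.

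**Lemma 5.1.** *Let $p>M$ be a prime with $p\ge K$, put $h=\lfloor p/M\rfloor$, and suppose that every $b_j<h/2$. Let*
$$\lambda=M\cdot(a_1,\dots,a_s,\ h-b_1,\dots,h-b_K,\ \underbrace{h,\dots,h}_{p-K}).$$
*Then $|\lambda|=Mph\le p^2$, the number $w(h)$ is invertible modulo $p$, and*
$$c(\lambda)\big|_{N=1}\equiv-w(h)\operatorname{Pack}(\mathbf a,\mathbf b)\pmod p.$$

*Proof.* Since $M\nmid p$, the prime $p$ divides $w(j)$ exactly when $j>h$. It divides $(|\pi|-1)!$ exactly when $|\pi|>p$. So in the second formula of (2), a term survives modulo $p$ only if $\pi$ has at most $p$ blocks, each of sum at most $Mh$. The total is $Mph$, so there are exactly $p$ blocks, each of sum exactly $Mh$.

The last $p$ parts of $\lambda$ exceed $Mh/2$, so they lie in distinct blocks. The surviving set partitions are therefore the packings of $\mathbf a$ into $\mathbf b$. Each contributes $(p-1)!\,w(h)^p\equiv-w(h)$, by the theorems of Wilson and Fermat. ∎

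*Proof of Theorem 1.4, item 1.* Among the sets of positive integers smaller than $h/2$, there is a family $\mathcal A$ of at least $2^{h/2-1}/h^3$ sets with the same cardinality and the same sum. For $\mathbf a,\mathbf b\in\mathcal A$, a packing must put exactly one item in each bin. Hence $\operatorname{Pack}(\mathbf a,\mathbf b)=\mathbf 1_{\mathbf a=\mathbf b}$.

Split the sequence $\lambda$ of Lemma 5.1 after its first $s$ parts. This exhibits a square submatrix of some $H_a(c)$, indexed by $\mathcal A$, which at $N=1$ is congruent to $-w(h)I$ modulo $p$. Its rank is $|\mathcal A|$. Since $h\sim\sqrt n/M$, the claim follows from Lemma 2.1. ∎

### 5.2. Packings with small numbers

In Lemma 5.1, the total size is at most $p^2$. To reach the exponent $1/2$, we must encode an instance of size $m$ with numbers that are not much larger than $m$.

**Lemma 5.2.** *Fix $d\ge1$, and consider a bipartite graph with $m$ edges, no isolated vertex, and equally many vertices on each side. One can construct in polynomial time sequences $\mathbf a,\mathbf b$ of length $O_d(m)$, with equal sums and entries $O_d(m^{1+14/d})$, such that $\operatorname{Pack}(\mathbf a,\mathbf b)$ is the number of perfect matchings of the graph.*

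*Proof.* **First step: orientations.** A vertex of degree greater than three can be replaced by a path with two edges, with two of its original edges attached at one end and the rest at the other. This preserves the number of perfect matchings. After a linear increase in $m$, we may thus assume that all degrees are at most three.

Replace each edge by a path $e_0,\dots,e_d$ running from the left side to the right side, and call $j$ the *level* of $e_j$. Prescribe indegree $1$ at the left vertices and at the new vertices, and indegree $\deg v-1$ at each right vertex $v$. Perfect matchings correspond bijectively to orientations with these indegrees: the paths of matched edges point to the left, and the others point to the right.

**Second step: positions.** Let $q=\lceil m^{1/d}\rceil$. Give the left vertices distinct positions in $\{0,\dots,q-1\}^d$. If a path joins vertices at positions $x$ (left) and $y$ (right), give its edge $e_j$ the position
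$$(y_1,\dots,y_j,x_{j+1},\dots,x_d).$$

We choose the positions of the right vertices one at a time. Call a position *full at level $j$* if at least $10d$ edges of level $j$ already occupy it. At most $3q^j$ edges of level $j$ have a position with prescribed last $d-j$ coordinates. So, for a given neighbour and a given level $j\ge1$, at most a fraction $3/(10d)$ of the choices of $y$ lead to a full position. There are at most $3d$ pairs of a neighbour and a level, so some choice avoids all full positions.

In the end, each position carries at most $10d+2$ edges of each level. Distinguish them by a colour. The *type* of an edge of level $j$ consists of $j$, its colour, and those of the coordinates $j$ and $j+1$ of its position that exist. Number the types by positive integers of size $O_d(q^2)$. An edge is determined by its type and its position.

**Third step: items and bins.** For an edge $e$ of type $\theta$ and position $x$, create two items $(e,0)$ and $(e,1)$, where $(e,\epsilon)$ carries the vector
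$$(\epsilon,\ \theta,\ \theta^2,\ \theta^3,\ x,\ |x|^2).$$
Each vertex $v$ becomes a bin. Its target vector has the prescribed indegree as its first coordinate. Its other coordinates are the sums of the corresponding coordinates over the edges at $v$.

Encode these vectors as integers in a mixed radix, with each radix larger than three times the largest value of that coordinate on an item. The product $W$ of the radices can be taken to be $O_d(q^{2+4+6+d+2})$. An item has size $W$ plus its code, and the bin $v$ has size $W\deg v$ plus its code. The items and the bins have the same total size.

An exactly filled bin $v$ contains at most $\deg v\le3$ items, so no carries occur. It therefore contains exactly $\deg v$ items, and their vectors add up to the target. The three power sums of $\theta$ force their types to be those of the edges at $v$.

If $v$ is a vertex of the unsubdivided graph, all its edges have the same position $x$. The positions $x'$ of its items then satisfy $\sum|x'-x|^2=0$, so they all equal $x$. If $v$ lies between levels $j-1$ and $j$, the types fix the $j$-th coordinates of both items, and the same argument applies to the remaining coordinates.

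Thus every bin receives exactly one item from each incident edge. Orient $e$ towards the bin that receives $(e,1)$. This is a bijection between packings and orientations with the prescribed indegrees. ∎

### 5.3. The proof of the time bounds

We use two published results. Counting perfect matchings in bipartite graphs is #P-hard [17]. Under #ETH, it cannot be done in time $2^{o(m/\log m)}$ for bipartite graphs with $m$ edges [6].

*Proof of Theorem 1.4, item 2.* Take a bipartite graph with $m$ edges. We may assume that it satisfies the hypotheses of Lemma 5.2, since otherwise it has no perfect matching. Apply that lemma.

Choose $Y=O_{d,M}(m^{1+14/d})$ large enough that Lemma 5.1 applies to every prime in $[Y,2Y]$ and that the product of these primes exceeds $2^m$. This is possible by the prime number theorem.

For each such prime, form the sequence $\lambda$ of Lemma 5.1 and compute the integer
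$$c(\lambda)\big|_{N=1}=\frac1{k!M^k}\sum_g\epsilon_g(\lambda;M).$$
Lemma 5.1 gives the number of perfect matchings modulo this prime. That number is at most $2^m$, so the Chinese remainder theorem determines it.

This reduction makes polynomially many queries, each of size $n=O_{d,M}(m^{2+28/d})$, which proves #P-hardness. An algorithm running in time $2^{O(n^{1/2-\delta})}$, where we may assume $\delta<1/2$, would count perfect matchings in time $2^{O(m^\kappa)}$ with
$$\kappa=(1+14/d)(1-2\delta).$$
For large $d$ we have $\kappa<1$, which contradicts #ETH.

For the upper bound, the Murnaghan–Nakayama rule computes all character tables up to size $n$ in time polynomial in $P(n)=2^{O(\sqrt n)}$. Formula (4) then gives $t$ on all partitions of size at most $n$. By (2), the exponential generating series of $c$ is the logarithm of that of $t$. Its truncation to total size $n$ is again computed in time polynomial in $P(n)$, and (3) extracts the coefficient of each genus. ∎

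## 6. Epilogue: back to the original Harer–Zagier setting

When $M=2$, erasing the white $2$-gons turns a bipartite gluing into an ordinary pairing of the black sides, as in [7, Section 5]. Our results then describe what happens to the classical formula when one polygon is replaced by arbitrarily many. The multi-trace GUE moments of total degree $2k$ require width exactly $P(k)$. Counting the connected gluings of prescribed polygons by genus is #P-hard, and under #ETH the exponent $1/2$ in the running time $2^{O(k^{1/2})}$ cannot be lowered.

The sharp asymptotics of Theorem 1.3 concern all surfaces, connected or not. We have not determined the corresponding constant, or the exponent for fixed $k$, in the connected case.
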